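# The exact order of minimax regret in the Matérn kernel RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimisation of a function on $[0,1]^d$ with norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel, under $L$-subGaussian noise. For all $\nu>0$ and $d\ge1$, we give an algorithm whose regret is, with probability $1-\delta$ and simultaneously for all horizons $T$, at most a constant multiple of
$$B^{\frac{d}{2\nu+d}}\big(L^2\log(e/\delta)\big)^{\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}+B\,T^{(1-\nu/d)_+}.$$
Capped at the trivial order $BT$, this is optimal up to constants, jointly in $T$, $B$, $L$ and $\delta$. In particular, it closes the $\sqrt{\log T}$ gap that remained in the minimax expected regret for $\nu\ge2$.

## 1 Introduction

In stochastic bandit optimisation, a learner picks a point $x_t\in\mathcal X=[0,1]^d$ in each round $t$ and receives
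$$y_t=f(x_t)+\epsilon_t,$$
where $f$ is unknown and $\epsilon_t$ is $L$-subGaussian given the past. With $f^\star=\max_{\mathcal X}f$, the learner is judged by its regret,
$$R_T=\sum_{t=1}^T\big(f^\star-f(x_t)\big).$$

Most algorithms for this problem rely on confidence intervals that hold at all points and times at once. The union bound behind such intervals puts a logarithmic factor in the regret. With finitely many arms, this factor can be avoided (Audibert and Bubeck, 2009). We ask whether it can be avoided when $f$ has norm at most $B$ in the RKHS of a Matérn kernel of smoothness $\nu$.

For this class, Janz, Burt and González (2020) proved that their $\pi$-GP-UCB algorithm has regret
$$\widetilde O\Big(T^{\frac{d(2d+3)+2\nu}{d(2d+4)+4\nu}}\Big)$$
with high probability when $\nu>1$. Several algorithms are now known to come within logarithmic factors of the $\Omega(T^{(\nu+d)/(2\nu+d)})$ lower bound of Scarlett et al. (2017). The sharpest upper bounds we know of are those of Ma and Scarlett (2026), who bound the minimax expected regret by
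$$O\big(T^{\frac{\nu+d}{2\nu+d}}\big)\ \text{ for }\nu<2,\qquad O\big(T^{\frac{\nu+d}{2\nu+d}}\sqrt{\log T}\big)\ \text{ for }\nu\ge2 .$$
This leaves the order undetermined for $\nu\ge2$, including the widely used $\nu=5/2$. There is also a gap in the confidence level. Cai and Scarlett (2021) prove a lower bound growing as $(\log(1/\delta))^{\nu/(2\nu+d)}$, while the upper bound they compare it with grows as $\sqrt{\log(1/\delta)}$ and has further logarithms of $T$.

We close both gaps. Our algorithm, Ranked Optimistic Partitioning (ROP), does not know the horizon. With probability at least $1-\delta$, its regret at every $T$ is at most a constant multiple of
$$\Psi_T(\delta)=B^{\frac{d}{2\nu+d}}\big(L^2\log(e/\delta)\big)^{\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}+B\,T^{(1-\nu/d)_+}.\tag{1}$$
The constant depends only on the dimension and the kernel. Uniformity in time therefore costs not even an iterated logarithm. The bound also remains sharp as the noise vanishes, where the second term takes over.

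## 2 Background

We fix notation and recall two standard tools from approximation theory.

**Notation.** There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{u\epsilon_t}\mid\mathcal F_{t-1}]\le e^{u^2L^2/2}$ for all real $u$.

Let $\mathcal D_h$ be the set of $2^{dh}$ closed dyadic cubes of side $2^{-h}$ in $\mathcal X$, and call $h$ their *depth*. These cubes form a tree in which every cube has $2^d$ children. We write $|A|$ for volume, $g=f^\star-f$ for the gap function and $\Delta_A=\min_Ag$. Almost every $x$ lies in exactly one $A\in\mathcal D_h$ for each $h$, and we then set $\Delta_h(x)=\Delta_A$. This is nondecreasing in $h$.

**Matérn kernel family.** The Matérn kernel $k$ with smoothness $\nu$ and lengthscale $\ell$ has spectral density proportional to $(1+\ell^2\|\omega\|_2^2)^{-s}$, where $s=\nu+d/2$. We normalise $k(x,x)=1$, so $\|f\|_k\le B$ implies $0\le g\le2B$. The RKHS on $\mathcal X$ is the Sobolev space $H^s(\mathcal X)$, with an equivalent norm (Bull, 2011, Lemmas 1–3). Throughout, $c$ and $C$ denote positive constants that depend only on $d,\nu,\ell$ and may change from line to line.

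**Local polynomial approximation.** Let $\mathcal P$ be the space of polynomials of total degree less than $s$, let $p=\dim\mathcal P$, and put $e_A=\min_{P\in\mathcal P}\max_A|f-P|$. The Bramble–Hilbert lemma, which holds for integer and fractional $s$ (Dupont and Scott, 1980), and the Sobolev embedding give
$$\min_{P\in\mathcal P}\max_{\mathcal X}|u-P|\le C|u|_{H^s(\mathcal X)}\qquad(u\in H^s(\mathcal X)),$$
where $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. Rescaling gives $e_A\le C2^{-\nu h}|f|_{H^s(A)}$ for $A\in\mathcal D_h$. Since $\sum_{A\in\mathcal D_h}|f|^2_{H^s(A)}\le|f|^2_{H^s(\mathcal X)}$, there is a constant $J=J(d,\nu,\ell)\ge1$ such that
$$\sum_{A\in\mathcal D_h}e_A^2\le\big(JB2^{-\nu h}\big)^2\qquad(h\ge0).\tag{2}$$

**Interpolation points.** Let $S\subset\mathcal X$ be nonempty and compact. Take $P_1,\dots,P_q\in\mathcal P$, with $1\le q\le p$, whose restrictions form a basis of $\mathcal P|_S$. Choose $z_1,\dots,z_q\in S$ to maximise $|\det(P_i(z_j))|$. Cramer's rule gives $\phi_1,\dots,\phi_q\in\mathcal P$ such that, on $S$,
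$$|\phi_i|\le1\quad\text{and}\quad P=\sum_{i=1}^qP(z_i)\phi_i\quad\text{for all }P\in\mathcal P.\tag{3}$$
We call the $z_i$ the *interpolation points* of $S$. They are known as Fekete points, or as a barycentric spanner (Awerbuch and Kleinberg, 2004). The sets used below are semialgebraic in the observations, so all choices can be made by a fixed measurable rule.

## 3 Main contribution

ROP searches the dyadic tree optimistically, keeping a set of candidate points inside each cube. Its distinguishing feature is that the number of samples given to a cube depends on how many cubes of the same depth were selected before it. Early cubes are measured with high confidence and late ones with low confidence.

The algorithm uses the quantities
$$\beta=\beta_0+\log\frac1\delta,\qquad b_h=(p+1)JB\,2^{-\nu h},\qquad a_h=\frac{4p^3L^2\beta}{b_h^2},$$
where $\beta_0$ depends only on $d,\nu$ and is fixed below. Here $b_h$ is the accuracy sought at depth $h$, and $a_h$ is the corresponding base sample size.

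**The ROP algorithm.** Run epochs $H=H_0,H_0+1,\dots$, where epoch $H$ lasts
$$T_H=\lceil2^{dH}(1+a_H)\rceil$$
rounds. If $\nu<d$, take $H_0=0$. Otherwise, take the least $H_0\ge0$ with $a_02^{(d+\nu)H_0}\ge1$.

Within an epoch, each *active* cube $A$ has a nonempty compact candidate set $S_A\subset A$ and an index $U_A$. Every epoch starts afresh with only $\mathcal X$ active, $S_{\mathcal X}=\mathcal X$ and $U_{\mathcal X}=\infty$. Repeat the following two steps until the epoch's rounds run out.

*Point selection.* Select an active cube $A$ of largest index. Suppose it is the $m$-th cube of depth $h$ selected in this epoch. We call $m\le 2^{dh}$ its *rank*. Set
$$w_{h,m}=1+\log\frac{2^{d\max\{h,H\}}}{m},\qquad n_{h,m}=\lceil a_hw_{h,m}\rceil.$$
Query each interpolation point $z_i$ of $S_A$ exactly $n_{h,m}$ times. From the sample means $\bar y_i$, form $\mu_A=\sum_i\bar y_i\phi_i$.

*Splitting rule.* Deactivate $A$. Activate every child $A'$ that meets $S_A$, with
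$$U_{A'}=\max_{S_A\cap A'}\mu_A+2b_h,\qquad S_{A'}=\{x\in S_A\cap A':\mu_A(x)\ge U_{A'}-7b_h\}.$$

**Properties of the algorithm.** The sample sizes are too small for all the indices to be valid upper bounds. We measure the resulting loss of optimism by the *shortfall*
$$D_H=\max\{(f^\star-U_A)_+:A\text{ is selected in epoch }H\}.$$
The next two lemmas hold for any $\beta\ge\nu+4$, with constants independent of $\beta$.

**Lemma 1.** *There are $C_1,C_2$, depending only on $d,\nu$, such that*
$$\sum_{H\ge H_0}\mathbb P(D_H>C_1b_H)\le C_2e^{-\beta}.$$
*Moreover, $\mathbb ED_H\le Cb_H$ for every $H$.*

**Lemma 2.** *There is a random variable $V\ge1$, with $\mathbb P(V>v)\le6e^{-\beta v}$ for all $v\ge1$, such that the regret incurred in each epoch $H$ is at most*
$$CD_HT_H+CV(b_HT_H+B).$$

Lemma 1 controls underestimation, with error probabilities that are summable over all epochs. Lemma 2 shows that overestimation costs only a constant factor. We now fix $\beta_0=\nu+4+\log(C_2+6)$.

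**Theorem 1.** *Let $d\ge1$, $\nu,\ell,B,L>0$ and $\delta\in(0,1)$. Suppose that $\|f\|_k\le B$ and that the noise is conditionally $L$-subGaussian. Then ROP satisfies*
$$\mathbb P\big(R_T\le C\,\Psi_T(\delta)\text{ for all }T\ge1\big)\ge1-\delta,$$
*and $\mathbb ER_T\le C\,\Psi_T(\delta)$ for all $T\ge1$. The constant $C$ depends only on $d,\nu,\ell$.*

Every algorithm also satisfies $R_T\le2BT$. The smaller of these two bounds cannot be improved.

**Theorem 2.** *Let $T\ge1$, $B,L>0$ and $0<\delta\le1/8$, and let the noise be i.i.d. $N(0,L^2)$. For every algorithm, possibly randomised and given $T,B,L,\delta$, there is an $f$ with $\|f\|_k\le B$ such that*
$$\mathbb P\big(R_T\ge c\min\{BT,\Psi_T(\delta)\}\big)>\delta.$$

Theorem 2 is essentially known. It combines the argument of Cai and Scarlett (2021) with the noise-free construction of Bull (2011), and we include a proof to cover every parameter range. Theorem 1 is the new result.

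Together, the theorems determine the minimax $(1-\delta)$-quantile of the regret up to constants. With $\delta=1/8$, they also show that under Gaussian noise, for every $\nu>0$,
$$\inf_{\text{algorithms}}\ \sup_{\|f\|_k\le B}\mathbb ER_T\ \asymp\ \min\Big\{BT,\ B^{\frac d{2\nu+d}}L^{\frac{2\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+BT^{(1-\nu/d)_+}\Big\}.$$

**Practical considerations.** ROP forms no kernel matrix. Epoch $H$ selects $O(2^{dH})$ cubes, because there are $O(2^{dH})$ cubes of depth at most $H$ and each deeper cube needs at least $\max\{1,a_H\}$ rounds. For fixed $B,L,\delta$, the first $T$ rounds therefore involve $O(T^{d/(2\nu+d)})$ selections. Each requires polynomial optimisation in a bounded number of variables. Our constants are large, and we make no claim about empirical performance.

## 4 Proof of results

Fix an epoch $H$, which we mostly suppress from the notation. A selected cube is *completed* if all its queries fit within the epoch. This is known at the time of selection, and only the last selected cube can be incomplete. For a completed cube $A$ of depth $h$, define the normalised error
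$$Z_A=\frac p{b_h}\max_i|\bar y_i-f(z_i)|.$$
Set $Z_A=0$ for all other cubes. Write $Z_{h,m}$ for the error of the cube of depth $h$ and rank $m$, or zero if there is no such cube. The following concentration result is proved in Appendix A.

**Lemma 3.** *Conditionally on the history at the time a cube of depth $h$ and rank $m$ is selected,*
$$\mathbb E\big[\exp(\beta w_{h,m}Z_{h,m}^2)\mid\text{history}\big]\le e.\tag{4}$$
*In particular, $\mathbb EZ_A\le1$ for each fixed cube $A$. There is also a random variable $V\ge1$, with $\mathbb P(V>v)\le6e^{-\beta v}$ for $v\ge1$, such that in every epoch $H$*
$$\sum_{m\le N}Z_{h,m}^2\le2VN\qquad(h\ge0,\ N\le 2^{dh}),\tag{5}$$
$$\sum_{m}Z_{h,m}^2\le2Va_h2^{dH}\qquad(h\le H).\tag{6}$$

We also need three deterministic facts about the splitting rule.

**Lemma 4.** *Let $A$ be a completed cube of depth $h$, and let $A'$ be a child that meets $S_A$.*

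*(a) Every $x\in S_{A'}$ satisfies $f(x)\ge U_{A'}-b_h(8+Z_A)$.*

*(b) If $Z_A\le1$ and $x\in S_A\cap A'$ satisfies $f(x)\ge\max_{S_A}f-b_h$, then $x\in S_{A'}$ and $U_{A'}\ge f(x)$.*

*(c) If $A'$ contains a maximiser of $f$ on $S_A$, then*
$$\min\Big\{U_{A'},\ \max_{S_{A'}}f\Big\}\ge\max_{S_A}f-4b_hZ_A\mathbf 1\{Z_A>1\}.$$

*Proof.* Apply (3) to the best polynomial approximation of $f$ on $A$ and use (2). On $S_A$, this gives
$$|\mu_A-f|\le(p+1)e_A+b_hZ_A\le b_h(1+Z_A).$$
Part (a) follows from the definition of $S_{A'}$.

In (b), the error is at most $2b_h$. Hence $U_{A'}\ge\mu_A(x)+2b_h\ge f(x)$, and
$$\mu_A(x)\ge\max_{S_A}f-3b_h\ge\max_{S_A}\mu_A-5b_h\ge U_{A'}-7b_h.$$

If $Z_A\le1$, part (c) follows from (b). Otherwise the error is at most $2b_hZ_A$. A maximiser $x'$ of $\mu_A$ on $S_A\cap A'$ lies in $S_{A'}$ and satisfies $\mu_A(x')\ge\max_{S_A}f-2b_hZ_A$. Now use $U_{A'}\ge\mu_A(x')$ and $f(x')\ge\mu_A(x')-2b_hZ_A$. ∎

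*Proof of Theorem 1.* Put
$$W_H=b_H2^{dH}(1+a_H)=b_0\big(2^{(d-\nu)H}+a_02^{(d+\nu)H}\big),$$
so that $b_HT_H\le2W_H$. For $H\ge H_0$, we have
$$W_H\ge b_0\ge B\qquad\text{and}\qquad\sum_{H'=H_0}^HW_{H'}\le CW_H.$$
Indeed, if $\nu<d$, both terms in the bracket grow geometrically and the first is at least $1$. If $\nu\ge d$, the second grows geometrically and is at least $1$, while the first is at most $1$.

By Lemmas 1 and 2, with probability at least $1-(C_2+6)e^{-\beta}\ge1-\delta$, we have $V=1$ and $D_H\le C_1b_H$ for all $H$. On this event, $R_T\le CW_H$ whenever round $T$ falls in epoch $H$. Since $\mathbb EV\le C$ and $\mathbb ED_H\le Cb_H$, the same lemmas give $\mathbb ER_T\le CW_H$.

It remains to compare this with (1). By definition,
$$b_0a_0^{\frac\nu{2\nu+d}}\le CB^{\frac d{2\nu+d}}\big(L^2\log(e/\delta)\big)^{\frac\nu{2\nu+d}}.$$
If $H>H_0$, then $T\ge T_{H-1}$, so $2^{dH}\le CT$ and $a_02^{(2\nu+d)H}\le CT$. Therefore
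$$W_H\le Cb_0\Big(T^{(1-\nu/d)_+}+a_0^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\Big)\le C\Psi_T(\delta).$$
If $H=H_0$ and $a_0\le1$, the definition of $H_0$ gives $W_H\le(1+2^{d+\nu})b_0\le C\Psi_T(\delta)$. Finally, if $H=H_0$ and $a_0>1$, then $H_0=0$ and $T\le T_0\le3a_0$. In this case the trivial bound suffices:
$$R_T\le2BT\le2B(3a_0)^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\le C\Psi_T(\delta).\qquad∎$$

*Proof of Theorem 2.* Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$ and maximum $1$. Let $n\ge2$ be the least integer satisfying at least one of
$$n^{2\nu+d}\ge\frac{B^2T}{L^2\log(1/\delta)},\qquad n^d\ge4T.\tag{7}$$
Divide $\mathcal X$ into $n^d$ equal cubes with interiors $Q_i$, and let $\psi_i$ be $\psi$ rescaled to $Q_i$. Scaling of the $H^s$ norm gives $\|\psi_i\|_k\le Cn^\nu$. Thus, for $\alpha=c_0Bn^{-\nu}$ with a small enough constant $c_0\le1/4$, the functions
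$$f_1=\alpha\psi_1,\qquad f_i=\alpha\psi_1+2\alpha\psi_i\quad(i\ge2)$$
have norm at most $B$.

Let $\mathbb P_i$ be the law of the first $T$ rounds under $f_i$. Let $E$ be the event that at least $T/2$ queries fall in $Q_1$. The regret is at least $\alpha T/2$ on $E^c$ under $f_1$, and on $E$ under any other $f_i$. Choose $i\ge2$ such that, under $\mathbb P_1$, the expected number of queries in $Q_i$ is at most $T/(n^d-1)\le2Tn^{-d}$.

Under the first condition in (7),
$$\mathrm{KL}(\mathbb P_1,\mathbb P_i)\le4\alpha^2Tn^{-d}/L^2\le\tfrac14\log(1/\delta).$$
The Bretagnolle–Huber inequality then gives $\mathbb P_1(E^c)+\mathbb P_i(E)\ge\frac12e^{-\mathrm{KL}}\ge\frac12\delta^{1/4}$. Under the second condition, $Q_i$ is never queried with $\mathbb P_1$-probability at least $1/2$. The two laws agree on that event, so $\mathbb P_1(E^c)+\mathbb P_i(E)\ge1/2$.

In both cases the sum exceeds $2\delta$. So for $f_1$ or $f_i$, with probability greater than $\delta$,
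$$R_T\ge\frac{\alpha T}2\ge c\min\Big\{BT,\ \max\Big\{B^{\frac d{2\nu+d}}\big(L^2\log\tfrac1\delta\big)^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}},\ BT^{1-\nu/d}\Big\}\Big\}.$$
This proves the theorem for $\nu\le d$. For $\nu>d$, also apply the construction to the first round alone, which gives $R_T\ge R_1\ge cB$, and use whichever instance gives the larger bound. ∎

### 4.1 Proof of Lemma 1, the shortfall

The proof rests on a dichotomy. If many cubes are nearly optimal, they are unlikely all to be underestimated. If few are, the best cube tends to have low rank and so receives extra samples.

*Paths.* For $Q\in\mathcal D_j$, define the *path through $Q$* as follows. It starts with the ancestors of $Q$ and $Q$ itself. Whenever a cube $A$ of depth at least $j$ on the path is completed, the path continues to the first child, in a fixed order, that contains a maximiser of $f$ on $S_A$. Since $f$ is fixed, the history at a cube's selection determines whether that cube lies on the path.

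*The expectation.* Take the path through $\mathcal X$. One of its cubes is active at every selection, and the selected cube has an index at least as large. Iterating Lemma 4(c) gives
$$D_H\le\sum_{A\text{ on the path}}4b_{\operatorname{depth}(A)}Z_A\mathbf 1\{Z_A>1\}.$$
For $z,u\ge1$ we have $z\le e^{u(z^2-1)}$. By (4), the conditional mean of $Z_A\mathbf 1\{Z_A>1\}$ at depth $h$ is therefore at most $e^{1-\beta w_{h,m}}\le2^{-\beta d(H-h)_+}$. Since $\beta\ge\nu+1$,
$$\mathbb ED_H\le4\sum_{h\ge0}b_h2^{-\beta d(H-h)_+}\le Cb_H.$$

*Failures.* Say that a cube $A$ of depth $h$ *fails* if $Z_A>\theta_h$, where $\theta_h=1+d(h-H)_+$. Put $\eta=e^{1-\beta}$. Use (4), Markov's inequality and the fact that $w\theta^2\ge w+\theta-1$ for $w,\theta\ge1$. Given the history, a selected cube of depth $h$ and rank $m$ then fails with probability at most
$$e^{1-\beta(w_{h,m}+\theta_h-1)}\le\eta\,\frac m{2^{dh}}\,2^{-\beta d|h-H|}.\tag{8}$$

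Let $j=\lfloor H/2\rfloor$, and call $Q\in\mathcal D_j$ *good* if $\Delta_Q\le b_H$. The set of good cubes is deterministic and nonempty. Put $C_1=1+4\sum_{i\ge1}2^{-\nu i}(1+di)$. We claim the following.

> (∗) If $Q$ is good, then as long as no cube on the path through $Q$ has failed, every selected cube has index at least $f^\star-C_1b_H$.

To see this, take $x\in Q$ with $g(x)\le b_H$. At depths $h<j$ we have $\theta_h=1$ and $b_h\ge b_H$. By Lemma 4(b), $x$ stays in the candidate sets along the path down to $Q$, and the indices of those cubes are at least $f^\star-b_H$. From $Q$ onwards, Lemma 4(c) loses nothing at depths $h\le H$ and at most $4b_h\theta_h$ at depths $h>H$. So the path always has an active cube with index at least $f^\star-C_1b_H$, which proves (∗).

Consequently, $D_H>C_1b_H$ requires a failure on the path through every good cube. By (8), the probability that any cube of depth less than $j$ fails is at most
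$$\eta\sum_{h<j}2^{dh}2^{-\beta d(H-h)}\le\eta\,2^{dH/2}2^{-\beta dH/2}\le\eta\,2^{-dH}.\tag{9}$$
For failures at depths $h\ge j$, we distinguish two kinds of epoch.

*Epochs with more than $H$ good cubes.* Fix $N=H+1$ good cubes. Their paths share no cube of depth at least $j$. Let $Y_i$ indicate that the $i$-th selected cube has depth at least $j$, lies on one of these paths, and fails. Let $\pi_i$ be the conditional mean of $Y_i$ given the history at that selection.

Each path has at most one cube of each depth, so (8) gives $\sum_i\pi_i\le3N\eta$. The partial products of $(3\eta)^{-Y_i}e^{-\pi_i/(3\eta)}$ form a supermartingale, because $1+\pi_i/(3\eta)\le e^{\pi_i/(3\eta)}$. Hence $\mathbb E[(3\eta)^{-\sum_iY_i}]\le e^N$. Since $\beta\ge4$, we have $3e\eta\le1/2$, and Markov's inequality gives
$$\mathbb P\Big(\sum_iY_i\ge N\Big)\le(3e\eta)^{H+1}\le3e\eta\,2^{-H}.\tag{10}$$
For such an epoch, $\mathbb P(D_H>C_1b_H)$ is at most the sum of (9) and (10).

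*Epochs with at most $H$ good cubes.* Fix one good cube and its path. For $h\ge j$, let $F_{H,h}$ be the event that the first failure on the path occurs at depth $h$. Let $M_h$ count the cubes of depth $h$ that are selected with index at least $f^\star-C_1b_H$.

If the path's cube of depth $h$ is selected with no earlier failure on the path, then (∗) shows that its rank is at most $M_h$. Conditioning on the history at that selection and using (8),
$$\mathbb P(F_{H,h})\le\eta\,2^{-\beta d|h-H|}\,2^{-dh}\,\mathbb EM_h.$$

The cubes contained in good cubes make up a fraction at most $H2^{-dj}$ of $\mathcal D_h$. Any other $A\in\mathcal D_h$ has $\Delta_A>b_H$. It is therefore not $\mathcal X$, and has a parent $A^-$. If $A$ is counted in $M_h$, Lemma 4(a) gives
$$\Delta_A\le C_1b_H+b_{h-1}(8+Z_{A^-}).$$
As $\mathbb EZ_{A^-}\le1$, Markov's inequality bounds the probability of this by $C2^{\nu|h-H|}b_H/\Delta_A$. Define $\chi(u)=u$ for $u<1$ and $\chi(u)=0$ for $u\in[1,\infty]$. Since $\beta d\ge\nu+1$, we obtain
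$$\mathbb P(F_{H,h})\le C\eta\,2^{-|h-H|}\bigg(H2^{-d\lfloor H/2\rfloor}+\int_{\mathcal X}\chi\Big(\frac{b_H}{\Delta_h(x)}\Big)dx\bigg).\tag{11}$$
For such an epoch, $\mathbb P(D_H>C_1b_H)$ is at most (9) plus the sum of (11) over $h\ge j$.

*Summing over epochs.* Fix $x$ and the offset $i=h-H$. Because $\Delta_{H+i}(x)$ is nondecreasing in $H$, the ratio $b_H/\Delta_{H+i}(x)$, once finite, shrinks by a factor of at least $2^\nu$ whenever $H$ increases by one. Therefore
$$\sum_{H\ge\max\{0,-i\}}\chi\Big(\frac{b_H}{\Delta_{H+i}(x)}\Big)\le\frac1{1-2^{-\nu}}.$$
Integrating over $x$ and summing over $i\in\mathbb Z$, the bounds (11) total at most $C\eta$ over all $H$ and $h$. The bounds (9) and (10) also total at most $C\eta$. All constants in this argument depend only on $d,\nu$. ∎

### 4.2 Proof of Lemma 2, regret within an epoch

When $\nu=d$ we need one more estimate. It is a form of Lemma 7 of Liu (2026), and we prove it in Section 4.3.

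**Lemma 5.** *If $\nu=d$ and $\kappa>0$, then, summing over dyadic cubes of all depths,*
$$\sum_{A:\ \Delta_A\le\kappa|A|}\min\Big\{\max_Ag,\ \kappa|A|\Big\}\le C(\kappa+B).$$

*Proof of Lemma 2.* Take $V$ from Lemma 3. For a selected cube $A$, put $r_A=(\max_{S_A}g-D_H)_+$. Then $r_{\mathcal X}\le2B\le b_0$. By Lemma 4(a), a selected child $A'$ of a cube $A$ of depth $h$ satisfies
$$r_{A'}\le b_h(8+Z_A).\tag{12}$$
A cube of depth $h$ and rank $m$ receives at most $p(a_hw_{h,m}+1)$ queries. The regret of the epoch is therefore at most $D_HT_H+p(\Sigma_1+\Sigma_2)$, where
$$\Sigma_1=\sum_{A\text{ selected}}a_hw_{h,m}r_A,\qquad\Sigma_2=\sum_{A\text{ selected}}r_A,$$
and $(h,m)$ denotes the depth and rank of $A$.

Let $N_h$ be the number of completed cubes of depth $h$. They have ranks $1,\dots,N_h$, and at most $2^dN_h$ cubes are selected at depth $h+1$. Depths with $N_h=0$ can thus be ignored below. By (12) and (5),
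$$\sum_{A'\in\mathcal D_{h+1}\text{ selected}}r_{A'}^2\le CVb_h^2N_h.\tag{13}$$
Write $G=2^{dH}a_Hb_H\le b_HT_H$, and note that $a_hb_h$ is proportional to $2^{\nu h}$.

*The sum $\Sigma_1$.* The cube $\mathcal X$ contributes at most $a_0w_{0,1}b_0\le a_0b_02^{dH}\le G$. For $m\le2^dN_h$,
$$w_{h+1,m}\le w_{h,N_h}+\log\frac{2^dN_h}m\le w_{h,N_h}\Big(1+\log\frac{2^dN_h}m\Big).$$
For every integer $n\ge1$ we also have
$$\sum_{m\le n}\Big(1+\log\frac nm\Big)^2\le n\int_0^1(1-\log u)^2\,du=5n.$$
By Cauchy–Schwarz and (13), depth $h+1$ contributes at most $CVb_h\tau_h$ to $\Sigma_1$, where $\tau_h=a_hN_hw_{h,N_h}$.

Each completed cube of depth $h$ uses at least $a_hw_{h,N_h}$ rounds, so $\sum_h\tau_h\le T_H$. For $h\le H$, the map $N\mapsto N(1+\log(2^{dH}/N))$ is increasing on $[1,2^{dH}]$, so $\tau_h\le a_h2^{dh}(1+d(H-h))$. Hence
$$\sum_hb_h\tau_h\le G\sum_{i\ge0}2^{-(d+\nu)i}(1+di)+b_HT_H\le Cb_HT_H.$$
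This gives $\Sigma_1\le CVb_HT_H$.

*The sum $\Sigma_2$.* The cube $\mathcal X$ contributes at most $2B$. By Cauchy–Schwarz and (13), depth $h+1$ contributes at most $CVb_hN_h$. Since $\sum_hN_h\le T_H$, the terms with $h\ge H$ total at most $CVb_HT_H$. If $\nu\ne d$, the remaining terms total at most
$$CV\sum_{h<H}b_h2^{dh}\le CV(b_H2^{dH}+b_0)\le CV(b_HT_H+B),$$
which finishes the proof in this case.

Now let $\nu=d$. Divide the selected children $A'$ of cubes $A$ of depth $h<H$ into three groups.

1. If $Z_A>1$, then (12) gives $r_{A'}\le9b_hZ_A^2$. By (6), these cubes contribute at most $CV2^{dH}\sum_{h<H}a_hb_h\le CVG$.
2. If $Z_A\le1$ and $D_H>b_h$, then $r_{A'}\le9D_H$. At most $T_H$ cubes are selected, so these contribute at most $9D_HT_H$.
3. Otherwise, $\max_{S_{A'}}g\le10b_h=\kappa|A'|$, where $\kappa=10\cdot2^db_0$. Then $\Delta_{A'}\le\kappa|A'|$ and $r_{A'}\le\min\{\max_{A'}g,\kappa|A'|\}$. By Lemma 5, these cubes contribute at most $CB$.

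Adding the three contributions completes the proof. ∎

### 4.3 Proof of Lemma 5, the critical smoothness

Write $\Gamma_A=\max_Ag$. By (2) and Cauchy–Schwarz, $\sum_Ae_A\le JB\sum_h2^{-dh/2}\le CB$. So the cubes with $\Gamma_A\le8e_A$ contribute at most $CB$.

By equivalence of norms on $\mathcal P$ and scaling, there is an integer $i\ge2$, depending only on $d$, with the following property. On any descendant $i$ levels below a cube $A$, every $P\in\mathcal P$ has oscillation at most $\frac29\max_A|P|$.

Let $A\in\mathcal D_h$ satisfy $\Gamma_A>8e_A$ and $\Delta_A\le\kappa|A|$. Since $\mathcal P$ contains the constants, some $P\in\mathcal P$ is within $\Gamma_A/8$ of $g$ on $A$, and so $\max_A|P|\le9\Gamma_A/8$. Let $A'$ be a descendant $i$ levels below $A$ that contains a maximiser of $g$ on $A$. Then
$$\Delta_{A'}\ge\Gamma_A-2\cdot\tfrac18\Gamma_A-\tfrac14\Gamma_A=\tfrac12\Gamma_A.$$

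Put $u_h(x)=\min\{2^{dh}\Delta_h(x),2\kappa\}$, which is nondecreasing in $h$, and $v_A=\min\{2^{dh}\Gamma_A,\kappa\}$. Almost everywhere on $A'$, we have $u_h\le v_A$ and, since $2^{di}\ge4$, also $u_{h+i}\ge2v_A$. Therefore
$$\min\{\Gamma_A,\kappa|A|\}=|A|v_A\le2^{di}\int_A(u_{h+i}-u_h)\,dx.$$
Summed over all cubes and depths, the right-hand side telescopes to at most $2^{di}\cdot2\kappa i$. ∎

## 5 Related work

*Kernelised algorithms.* SupKernelUCB (Valko et al., 2013) and the methods of Camilleri et al. (2021), Salgia et al. (2021) and Li and Scarlett (2022) have regret $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Sharpening Vakili et al. (2021), Janz et al. (2026) show that $\gamma_T=\Theta(T^{d/(2\nu+d)})$ for Matérn kernels. The partition of Janz et al. (2020) can also be tuned to reach the optimal exponent (see Maran and Szepesvári, 2026). These regret bounds all carry logarithmic factors. The closest work is Ma and Scarlett (2026), who establish the order $\sqrt{T\gamma_T}$ for $\nu<2$. Theorem 1 extends this to all $\nu$, and adds the optimal dependence on $\delta$ and uniformity in time.

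*Hierarchical and local polynomial methods.* Optimistic tree search comes from Munos (2011) and Bubeck et al. (2011). Local polynomials were applied to smooth bandits by Shekhar and Javidi (2020) and by Liu et al. (2021), who reach the optimal exponent on Hölder classes up to logarithms. Our candidate sets follow phased elimination for linear bandits (Lattimore and Szepesvári, 2020, Chapter 22), for which a bound without logarithms was recently given in arXiv:2612.23457.

*Confidence schedules.* Lowering the confidence level as the target accuracy approaches is the idea behind MOSS (Audibert and Bubeck, 2009). Giving more samples to higher-ranked candidates appears in fixed-budget methods (Audibert et al., 2010; Bartlett et al., 2019). To our knowledge, the schedule $w_{h,m}$ and the summation over epochs in Lemma 1 are new.

*Small noise.* Iwazaki and Takeno (2025) study the dependence on the norm and the noise level, up to logarithms. For exact observations, Liu (2026) proves bounded regret at $\nu=d$ and also analyses a local interpolation policy. Lemma 5 and the ideas behind it are due to that paper. We use it only to obtain the sharp second term of (1) at $\nu=d$.

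## 6 Discussion

We have determined the minimax regret on the Matérn RKHS ball up to constants, in expectation and at each confidence level $\delta\le1/8$, for every smoothness and dimension.

Outside Lemma 5, the upper bound uses only $g\le2B$ and $e_A\le JB2^{-\nu h}$. Without Lemma 5, epoch $H$ costs at most an additional $CVBH$ when $\nu=d$, which is of lower order for fixed $B,L,\delta$. By Taylor's theorem, the rate $O(T^{(\nu+d)/(2\nu+d)})$ therefore also holds on Hölder balls of every order $\nu$.

Our results do not determine how the constants depend on $d$ and $\nu$, nor whether GP-UCB itself can attain this rate.

## Appendix A: Proving Lemma 3, concentration result

Fix an epoch $H$ and a depth $h$. Let $\mathcal G_m$ be the $\sigma$-algebra at the stopping time when the cube of depth $h$ and rank $m$ is selected, or at the end of the epoch if there is no such cube. These $\sigma$-algebras increase with $m$, and $Z_{h,m}$ is $\mathcal G_{m+1}$-measurable.

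Whether the cube will be completed, and the rounds in which each of its points will be queried, are determined by $\mathcal G_m$. On the event that it is completed, the tower rule shows that each $X_i=\bar y_i-f(z_i)$ is $\sigma$-subGaussian given $\mathcal G_m$, with $\sigma^2=L^2/n_{h,m}$. For an independent standard Gaussian $\xi$,
$$\mathbb E\big[e^{X_i^2/(4\sigma^2)}\mid\mathcal G_m\big]=\mathbb E\big[e^{\xi X_i/(\sqrt2\sigma)}\mid\mathcal G_m\big]\le\mathbb Ee^{\xi^2/4}=\sqrt2.$$
The definitions give $\beta n_{h,m}Z_{h,m}^2/a_h=p^{-1}\max_iX_i^2/(4\sigma^2)$. Applying Jensen's inequality and bounding the maximum of the exponentials by their sum,
$$\mathbb E\big[\exp(\beta n_{h,m}Z_{h,m}^2/a_h)\mid\mathcal G_m\big]\le(\sqrt2\,p)^{1/p}\le e.\tag{14}$$
The final bound also holds if the cube is absent or incomplete, since then $Z_{h,m}=0$. As $n_{h,m}\ge a_hw_{h,m}$, this proves (4). Since $\beta w_{h,m}\ge1$, Jensen's inequality gives $\mathbb E[Z_{h,m}^2\mid\mathcal G_m]\le1$. The identity of the selected cube is $\mathcal G_m$-measurable, so $\mathbb EZ_A\le1$ for every fixed $A$.

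Put $\Lambda_N=\sum_{m\le N}n_{h,m}Z_{h,m}^2/a_h$ for $N\le2^{dh}$. By (14), $\exp(\beta\Lambda_N-N)$ is a nonnegative supermartingale starting at $1$. As $\beta\ge1$, Ville's maximal inequality gives, for $v\ge1$,
$$\mathbb P\big(\exists N:\ \Lambda_N>N+vw_{h,1}\big)\le e^{-\beta vw_{h,1}}\le e^{-\beta v}\,2^{-\max\{h,H\}}.$$
Let $V$ be the least $v\ge1$ such that $\Lambda_N\le N+vw_{h,1}$ for all $H$, $h$ and $N$. A union bound over $(H,h)$ gives
$$\mathbb P(V>v)\le e^{-\beta v}\sum_{i\ge0}(2i+1)2^{-i}=6e^{-\beta v}.$$

For $m\le N$, we have $n_{h,m}/a_h\ge w_{h,N}\ge1$, and $w_{h,1}=w_{h,N}+\log N$. Hence
$$\sum_{m\le N}Z_{h,m}^2\le\frac{N+Vw_{h,1}}{w_{h,N}}\le N+V(1+\log N)\le2VN,$$
which is (5). For $h\le H$, we use instead $n_{h,m}\ge1$ and $w_{h,1}\le2^{dH}$ to get
$$\sum_mZ_{h,m}^2\le a_h\big(2^{dh}+Vw_{h,1}\big)\le2Va_h2^{dH},$$
which is (6). ∎
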